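\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rkn}{\operatorname{rk}_+}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hsb}{\operatorname{hsb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\Pst}{P_\mathrm{st}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp Limitations of the Hyperplane Separation Technique for Spanning Tree Polytopes and Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brugger showed that the hyperplane separation bound is $O(m)$ for the canonical slack matrix of the spanning tree polytope of a graph with $n$ vertices and $m$ edges, and at most $4$ for that of a graphic zonotope. He asked how much can be gained by normalizing these matrices or by adding redundant rows and columns.
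We improve the first bound to $O(n\log(2m/n))$, which is tight for complete graphs.
We then prove that the bound is at most $m+n(n-2)$ for \emph{every} slack matrix of the spanning tree polytope, and at most $2d$ for every slack matrix of any $d$-dimensional zonotope. The former estimate is tight for complete graphs up to a factor of $3+o(1)$, and the latter is best possible.
Finally, we show that every graph has a graphic zonotope of extension complexity at least $m/16$. Hence the hypercube formulation of graphic zonotopes is asymptotically optimal in the worst case, although for complete graphs the technique misses this by a factor of $\Omega(n)$ on every slack matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number $r$ such that $P$ is an affine image of a polytope with $r$ facets. By a theorem of Yannakakis \cite{Yan}, it equals the nonnegative rank of any slack matrix of $P$. Some lower bounds on this rank, such as the rectangle covering bound, use only the support of the matrix \cite{FKPT,FMPTW}. The \emph{hyperplane separation bound}, which is due to Fiorini and underlies Rothvo{\ss}' theorem on the matching polytope \cite{Rot}, also uses the values of the entries. We determine how large it can be for two families of polytopes.

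Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. Its \emph{spanning tree polytope} $\Pst(G)\subseteq\R^E$ has the incidence vectors of the spanning trees as its vertices. The formulations of Wong \cite{Won} and Martin \cite{Mar} give $\xc(\Pst(G))=O(nm)$. For the complete graph $K_n$, the dimension bound $\Omega(n^2)$ was the best lower bound until recently. Khoshkhah and Theis \cite{KT} proved that the rectangle covering bound is $O(n^2\log n)$. Pelleriti and Pokutta \cite{PPa} showed that this bound, its fractional version, and the self-scaled bound of Fawzi and Parrilo \cite{FP} all have order exactly $n^2\log n$. They then obtained $\xc(\Pst(K_n))=\Omega(n^3/\log^7 n)$ \cite{PPb}.

The hyperplane separation bound for $\Pst(G)$ was studied by Brugger \cite{Bru}. He proved that it is $O(m)$ for the slack matrix $S_G$ of Edmonds' description \cite{Edm}. He also observed that the bound depends on the choice of slack matrix, and asked how much one gains by normalizing the inequalities or by adding redundant rows and columns. The self-scaled bound dominates the hyperplane separation bound and is not increased by these operations \cite{FP}. So for $K_n$, the results of \cite{PPa} give an upper bound of $O(n^2\log n)$ for all slack matrices. This leaves open whether some slack matrix yields a superquadratic bound.

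In Section~\ref{sec:tree} we improve both upper bounds. For $S_G$, the hyperplane separation bound is $O(n\log(2m/n))$, and for $G=K_n$ it is $\Theta(n\log n)$ (Theorem~\ref{thm:canonical}). For an arbitrary slack matrix of $\Pst(G)$, it is at most $m+n(n-2)$ (Theorem~\ref{thm:all}). For $K_n$ this answers Brugger's question up to constant factors. Normalization raises the bound from $\Theta(n\log n)$ to $\Theta(n^2)$, and no choice of slack matrix takes it above three times the dimension. In particular, on every slack matrix the technique is asymptotically weaker than rectangle covering.

Like \cite{Bru}, we start from the factorization behind Martin's formulation (see \cite{CCZ}). Its terms are indexed by two vertices inside a set and one vertex outside. Replacing the third vertex by a set of vertices is an idea that appears in the covering of \cite{KT}, and rectangles of this shape are also considered in \cite{PPa}. We need an exact decomposition whose coefficients are bounded simultaneously for all valid inequalities, in any graph. We obtain it by averaging over the root and using the components that arise when the vertices of $G$ are inserted in random order.

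The second family in \cite{Bru} consists of the \emph{graphic zonotopes} of a graph $G$, that is, the Minkowski sums of one segment in direction $u^i-u^j$ for each edge $ij$, where $u^i$ is the $i$th unit vector. They include the permutahedron and, up to affine isomorphism, the completion time polytopes \cite{Que}. As images of the $m$-cube they have extension complexity at most $2m$. For $K_n$, the best lower bound we are aware of is Goemans' $\Omega(n\log n)$, which is tight for the permutahedron \cite{Goe}. Brugger proved that the hyperplane separation bound of the canonical slack matrix is at most $4$. For the normalized matrix, his estimate grows with the ratio between the largest and the smallest weight of a cut.

In Section~\ref{sec:zono} we show that the bound is at most $2d$ for every slack matrix of every $d$-dimensional zonotope, graphic or not (Theorem~\ref{thm:zono}). This is best possible even for completion time polytopes. We also show that it is far from the true extension complexity: every graph has a graphic zonotope with extension complexity at least $m/16$ (Theorem~\ref{thm:xc}). Thus the largest extension complexity of a graphic zonotope of $K_n$ is $\Theta(n^2)$.

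\section{Slack matrices and rectangle decompositions}\label{sec:prelim}

All graphs are simple and all polytopes have positive dimension. A \emph{slack function} of a polytope $P$ is an affine function whose minimum over $P$ is zero. Let $s_1,\dots,s_p$ be slack functions such that the inequalities $s_i\ge0$ describe $P$ within its affine hull, and let $x^1,\dots,x^q$ be points with convex hull $P$. Then $(s_i(x^j))_{i,j}$ is a \emph{slack matrix} of $P$. This is the notion used in \cite{Bru}. The rows may be scaled arbitrarily, and both lists may be redundant.

The \emph{nonnegative rank} $\rkn(M)$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$.

\begin{proposition}[\cite{Yan}]\label{prop:yan}
Every slack matrix $S$ of a polytope $P$ satisfies $\rkn(S)=\xc(P)$.
\end{proposition}

A \emph{rectangle} is a 0/1 matrix of rank one. For a nonnegative matrix $M$, let $\norm{M}$ be its largest entry and let
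\begin{equation}\label{eq:nu}
\begin{split}
 \nu(M)&:=\max\bigl\{\langle M,X\rangle \colon \langle R,X\rangle\le1 \text{ for all rectangles } R\bigr\}\\
 &\phantom{:}=\min\Bigl\{\sum_R y_R\colon y\ge0,\ \sum_R y_RR=M\Bigr\}.
\end{split}
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product, the sums run over all rectangles of the same format as $M$, and the two linear programs are dual to each other. If $M\neq0$, its \emph{hyperplane separation bound} is
\[
 \hsb(M):=\nu(M)/\norm{M}.
\]
We have $\hsb(M)\le\rkn(M)$ \cite{Rot}. For the dual form, see \cite[Proposition~3]{Bru} and \cite{FP}.

Several properties of $\nu$ can be read off from \eqref{eq:nu}. As a maximum of linear functions, it is positively homogeneous, subadditive and lower semicontinuous. It does not increase when we pass to a submatrix. If $M$ has $t$ entries equal to one, no two of which lie in a rectangle within the support of $M$ (a \emph{fooling set}), then $\nu(M)\ge t$. Finally,
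\begin{equation}\label{eq:rankone}
 \nu(pq^{\mathsf T})\le1\qquad\text{for all vectors $p,q$ with entries in $[0,1]$,}
\end{equation}
because both $p$ and $q$ are convex combinations of 0/1 vectors.

\section{Row scalings and redundancy}\label{sec:scale}

To treat all slack matrices of a polytope $P$ at once, we expand all slack functions in one fixed system. Let $(f_\kappa)$ be a finite family of functions from the vertex set of $P$ to $[0,1]$, and let $w=(w_\kappa)$ be nonnegative weights. Call an affine function $s$ \emph{$w$-bounded} if, on the vertices of $P$,
\[
 s=\sum_\kappa\alpha_\kappa f_\kappa\qquad\text{for some coefficients } 0\le\alpha_\kappa\le w_\kappa .
\]
The $w$-bounded functions form a convex set that contains zero.

\begin{lemma}\label{lem:bounded}
Let $P$, $(f_\kappa)$ and $w$ be as above.
\begin{enumerate}
\item[(i)] If $M=(s_i(x^j))_{i,j}$ with $w$-bounded functions $s_i$ and points $x^j\in P$, then $\nu(M)\le\sum_\kappa w_\kappa$.
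\item[(ii)] If every slack function $s$ with $\max_P s\le1$ is $w$-bounded, then $\hsb(S)\le\sum_\kappa w_\kappa$ for every slack matrix $S$ of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write each $x^j$ as a convex combination of vertices, and let $q_\kappa(j)\in[0,1]$ be the corresponding average of $f_\kappa$. Write the coefficient of $f_\kappa$ in $s_i$ as $w_\kappa p_\kappa(i)$ with $p_\kappa(i)\in[0,1]$. Since $s_i$ is affine, $M=\sum_\kappa w_\kappa p_\kappa q_\kappa^{\mathsf T}$, and (i) follows from \eqref{eq:rankone}. Every vertex of $P$ indexes a column of $S$. Hence the rows of $S/\norm{S}$ come from slack functions with maximum at most one, and (ii) follows from (i).
\end{proof}

For spanning tree polytopes, the hypothesis of (ii) needs to be checked only for the rank inequalities. For $F\subseteq E$, let $\rk(F)$ be the largest size of a forest in $F$, and put
\[
 s_F(x):=\rk(F)-x(F),\qquad \lambda(F):=\max\{s_F(x)\colon x\in\Pst(G)\}.
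\]

\begin{lemma}\label{lem:greedy}
Let $s$ be a slack function of $P=\Pst(G)$. There are sets $F_i\subseteq E$ and numbers $\mu_i\ge0$ such that $s=\sum_i\mu_is_{F_i}$ on $P$ and $\max_Ps=\sum_i\mu_i\lambda(F_i)$.
\end{lemma}

\begin{proof}
Let $s(x)=b-\langle c,x\rangle$, and number the edges so that $c_{e_1}\ge\dots\ge c_{e_m}$. For $1\le i<m$, put $F_i=\{e_1,\dots,e_i\}$ and $\mu_i=c_{e_i}-c_{e_{i+1}}$. As $x(E)$ is constant on $P$, so is $s-\sum_i\mu_is_{F_i}$. The greedy algorithm, run in the order $e_1,\dots,e_m$, returns a tree at which all the nonnegative functions $s_{F_i}$ vanish. Since $\min_Ps=0$, the constant is zero. Run in the reverse order, the algorithm returns a tree that maximizes every $x(E\setminus F_i)$, and hence every $s_{F_i}$. This gives the formula for $\max_Ps$.
\end{proof}

Note that a slack matrix remains a slack matrix when its rows are scaled, but in general not when its columns are scaled. Column factors that differ by a ratio of at most $\gamma$ change $\hsb$ by a factor of at most $\gamma$ \cite[Theorem~1]{Bru}. We return to unrestricted column scalings in Section~\ref{sec:concl}.

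\section{Limitations}\label{sec:limit}

\subsection{Spanning tree polytopes}\label{sec:tree}

Let $G=(V,E)$ be connected, with $n\ge3$ vertices and $m$ edges. We identify spanning trees with their incidence vectors. For $\emptyset\ne U\subseteq V$, let $E(U)$ be the edge set of $G[U]$ and put
\[
 \sigma_U(x):=|U|-1-x(E(U)).
\]
Edmonds \cite{Edm} described $\Pst(G)$ by the equation $x(E)=n-1$ and the inequalities $x_e\ge0$ and $\sigma_U\ge0$. The \emph{canonical} matrix $S_G$ lists the values of all functions $x_e$ and $\sigma_U$ at all spanning trees.

Call a nonempty set $O\subsetneq V$ a \emph{region} if $G[O]$ is connected. Let $N(O)$ be the set of vertices outside $O$ with a neighbour in $O$, and put $\tau_O:=\sigma_{V\setminus O}$. On $\Pst(G)$ we have $\sigma_U(x)=x(E\setminus E(U))-|V\setminus U|$. Every edge outside $E(U)$ meets exactly one component of $G-U$, so
\begin{equation}\label{eq:regions}
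 \sigma_U=\sum_{O\text{ component of }G-U}\tau_O ,
\end{equation}
where components are regarded as vertex sets. Moreover,
\begin{equation}\label{eq:width}
 \max_T\tau_O(T)\ge|N(O)|-1 .
\end{equation}
To see this, take a spanning tree of $G[O]$, attach each vertex of $N(O)$ to it by one edge, and extend the result to a spanning tree of $G$. At least $|O|-1+|N(O)|$ of its edges meet $O$.

For a spanning tree $T$ and distinct vertices $r,u$, let $\pi_T(r,u)$ be the parent of $u$ when $T$ is rooted at $r$. The edges of $T$ are the pairs $\{u,\pi_T(r,u)\}$ with $u\ne r$. If $r\notin O$, then the vertices $u\in O$ account for exactly $|O|$ of the edges that meet $O$. Therefore
\begin{equation}\label{eq:martin}
 \tau_O(T)=\bigl|\{u\in N(O)\setminus\{r\}\colon\pi_T(r,u)\in O\}\bigr|\qquad\text{for all }r\in N(O).
\end{equation}
This is the identity behind Martin's formulation \cite{Mar,CCZ}. In particular, $\tau_O$ vanishes on $\Pst(G)$ if $|N(O)|=1$.

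We now choose the system for Lemma~\ref{lem:bounded}. It consists of the coordinates $x_e$, $e\in E$, and of the functions
\[
 f_{r,u,C}(T):=\one[\pi_T(r,u)\in C]\qquad\text{for } r\ne u\text{ and }\emptyset\ne C\subseteq V\setminus\{r,u\}.
\]
To define the weights, give the vertices independent labels $\xi_v$, uniformly distributed in $(0,1)$. For $r\ne u$, let
\[
 Q(r,u):=\{v\in V\setminus\{r\}\colon\xi_v<\xi_u\},
\]
and let $\cC(r,u)$ be the set of those components of $G[Q(r,u)]$ that contain a neighbour of $u$. For $\beta\in\{0,1\}$ put
\[
 w^{(\beta)}_e:=1,\qquad w^{(\beta)}_{r,u,C}:=\Ex\Bigl[\xi_u^{-\beta}\,\one[C\in\cC(r,u)]\Bigr].
\]
We will use $\beta=1$ for the canonical matrix and $\beta=0$ for arbitrary slack matrices. The system has exponentially many members, but its total weight is small. The count is similar in spirit to the sampling lemma of Karger, Klein and Tarjan \cite{KKT}.

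\begin{lemma}\label{lem:weight}
The weights $w^{(0)}$ sum to at most $m+n(n-2)$. The weights $w^{(1)}$ sum to at most $n^2\bigl(2+\ln(2m/n)\bigr)$.
\end{lemma}

\begin{proof}
Fix $r$. For $t\in[0,1]$, let $G_t$ be the subgraph induced by the vertices $u\ne r$ with $\xi_u\le t$, and let $\Phi(t)$ be the sum of $|\cC(r,u)|$ over these vertices. Insert the vertices of $V\setminus\{r\}$ in the order of increasing labels. When $u$ is inserted, the number of components changes by $1-|\cC(r,u)|$. Hence $\Phi(t)$ is the number of vertices of $G_t$ minus its number of components, that is, the size of a maximal forest in $G_t$. It follows that
\[
 \Phi(1)\le n-2\qquad\text{and}\qquad\Ex\,\Phi(t)\le\min\{nt,\,mt^2\}.
\]
Thus $\sum_{u,C}w^{(0)}_{r,u,C}=\Ex\,\Phi(1)\le n-2$. Summing over $r$ and adding the $m$ weights of the coordinates proves the first claim.

For the second claim, use $\xi_u^{-1}=1+\int_{\xi_u}^1t^{-2}\,dt$ and put $t_0=n/(2m)\le1$. Then
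\[
 \sum_{u,C}w^{(1)}_{r,u,C}=\Ex\,\Phi(1)+\int_0^1\frac{\Ex\,\Phi(t)}{t^2}\,dt
 \le n+mt_0+n\ln\frac1{t_0}=n\Bigl(\frac32+\ln\frac{2m}n\Bigr).
\]
Now sum over $r$ and add $m\le n^2/2$.
\end{proof}

The next lemma shows that these weights suffice for every region.

\begin{lemma}\label{lem:region}
Let $O$ be a region with $k:=|N(O)|\ge2$, and let $\beta\in\{0,1\}$. On the spanning trees of $G$, the function $\tau_O$ is a nonnegative combination of the functions $f_{r,u,C}$ with $r,u\in N(O)$ and $C\subseteq O$, in which the coefficient of $f_{r,u,C}$ is at most $(k-1)^{1-\beta}\,w^{(\beta)}_{r,u,C}$.
\end{lemma}

\begin{proof}
For distinct $r,u\in N(O)$, let $\mathcal D_{r,u}$ be the event that $u$ has the smallest label in $N(O)\setminus\{r\}$. For $\emptyset\ne C\subseteq O$, put
\[
 \alpha_{r,u,C}:=\Ex\Bigl[\xi_u^{-\beta}\,\one[\mathcal D_{r,u}]\,\one[C\in\cC(r,u)]\Bigr]\le w^{(\beta)}_{r,u,C}.
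\]
Fix $r$, $u$ and a spanning tree $T$, and let $v=\pi_T(r,u)$. On $\mathcal D_{r,u}$, the set $Q(r,u)$ is disjoint from $N(O)$, so every component of $G[Q(r,u)]$ that meets $O$ is contained in $O$. Also, $v$ is a neighbour of $u$, and $r\notin O$. Thus, on $\mathcal D_{r,u}$, the vertex $v$ lies in a set $C\in\cC(r,u)$ with $C\subseteq O$ if and only if $v\in O$ and $\xi_v<\xi_u$. This set $C$ is then unique.

If $v\in O$ and we condition on $\xi_u=t$, the events $\xi_v<\xi_u$ and $\mathcal D_{r,u}$ are independent and have probabilities $t$ and $(1-t)^{k-2}$. Hence
\[
 \sum_{C\subseteq O}\alpha_{r,u,C}f_{r,u,C}(T)=J_\beta\,\one[\pi_T(r,u)\in O],
 \qquad\text{where } J_\beta:=\int_0^1t^{1-\beta}(1-t)^{k-2}\,dt .
\]
Summing over $u$ by means of \eqref{eq:martin}, and then over the $k$ choices of $r$, gives
\[
 \sum_{r,u,C}\alpha_{r,u,C}f_{r,u,C}(T)=kJ_\beta\,\tau_O(T).
\]
The claim follows because $kJ_0=1/(k-1)$ and $kJ_1=k/(k-1)\ge1$.
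\end{proof}

We can now improve the bound $\hsb(S_G)=O(m)$ of \cite[Theorem~2]{Bru}. The new bound is $o(m)$ whenever the average degree tends to infinity.

\begin{theorem}\label{thm:canonical}
Let $G$ be a connected graph with $n\ge3$ vertices and $m$ edges. Then
\[
 \hsb(S_G)\le\frac{2n^2}{n-2}\Bigl(2+\ln\frac{2m}{n}\Bigr)=O\Bigl(n\log\frac{2m}n\Bigr).
\]
For complete graphs, $\hsb(S_{K_n})=\Theta(n\log n)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:region} with $\beta=1$ to every term in \eqref{eq:regions} with $|N(O)|\ge2$; the other terms vanish. The components of $G-U$ are disjoint, so no triple $(r,u,C)$ is used twice. Hence $\sigma_U$ is $w^{(1)}$-bounded, and clearly so is $x_e$. Lemmas~\ref{lem:bounded}(i) and~\ref{lem:weight} give
\begin{equation}\label{eq:nuSG}
 \nu(S_G)\le n^2\bigl(2+\ln(2m/n)\bigr).
\end{equation}
As observed in \cite{Bru}, the larger colour class $U$ of a spanning tree $T$ has $\sigma_U(T)\ge n/2-1$. So $\norm{S_G}\ge(n-2)/2$, which proves the upper bound.

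For the lower bound we use the following result of Pelleriti and Pokutta \cite[Corollary~5.1]{PPa}. Consider the matrix $(\sigma_U(T))$ of $K_n$ with $2\le|U|\le n-1$. If rectangles within its support are given nonnegative weights so that every nonzero entry is covered with weight at least one, then the total weight is $\Omega(n^2\log n)$. The matrix is integral, so every decomposition as in \eqref{eq:nu} is such a weighting. Hence $\nu(S_{K_n})=\Omega(n^2\log n)$, while $\norm{S_{K_n}}\le n$.
\end{proof}

For $K_n$, the estimate \eqref{eq:nuSG} is closely related to the $O(n^2\log n)$ upper bound on the self-scaled bound in \cite[Proposition~6.1]{PPa}. The self-scaled bound admits all nonnegative rank-one matrices below $S_{K_n}$ as terms, whereas \eqref{eq:nuSG} uses only 0/1 matrices. This is what allows us to divide by $\norm{S_{K_n}}$.

If every slack function is divided by its maximum, the logarithmic factor disappears.

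\begin{theorem}\label{thm:all}
Let $G$ be a connected graph with $n\ge3$ vertices and $m$ edges. Every slack matrix $S$ of $\Pst(G)$ satisfies
\[
 \hsb(S)\le m+n(n-2).
\]
For $G=K_n$, this is at most $3\dim\Pst(K_n)$, and the matrix $S'$ obtained from $S_{K_n}$ by dividing every nonzero row by its largest entry satisfies $\hsb(S')\ge\binom{n-1}2$.
\end{theorem}

\begin{proof}
We claim that $s_F/\lambda(F)$ is $w^{(0)}$-bounded for every $F\subseteq E$ with $\lambda(F)>0$. By Lemma~\ref{lem:greedy}, every slack function with maximum at most one agrees on $\Pst(G)$ with a convex combination of these functions and zero. The upper bound then follows from Lemmas~\ref{lem:bounded}(ii) and~\ref{lem:weight}.

Let $U_1,\dots,U_q$ be the components of the graph $(V,F)$. Let $D$ be the set of edges in $E\setminus F$ that have both ends in the same $U_i$. Since $\rk(F)=\sum_i(|U_i|-1)$, equation \eqref{eq:regions} gives
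\begin{equation}\label{eq:split}
 s_F=\sum_{e\in D}x_e+\sum_{i=1}^q\sigma_{U_i}
 =\sum_{e\in D}x_e+\sum_{i=1}^q\ \sum_{O\text{ component of }G-U_i}\tau_O .
\end{equation}
All terms are nonnegative on $\Pst(G)$. By \eqref{eq:width}, every region in \eqref{eq:split} therefore satisfies $|N(O)|-1\le\lambda(F)$. Discard the regions with $|N(O)|=1$ and expand the others by Lemma~\ref{lem:region} with $\beta=0$. In each expansion, the coefficient of $f_{r,u,C}$ is at most $\lambda(F)\,w^{(0)}_{r,u,C}$.

The expansion for the pair $(i,O)$ uses only triples with $r\in N(O)\subseteq U_i$ and $C\subseteq O$. So a triple is used for at most one pair: $r$ determines $i$, and then $C$ determines $O$. Finally, $\lambda(F)$ is a positive integer, so the coefficient of each $x_e$ is at most $1\le\lambda(F)\,w^{(0)}_e$. This proves the claim.

For $K_n$ we have $\binom n2+n(n-2)\le3\bigl(\binom n2-1\bigr)=3\dim\Pst(K_n)$. Fix a vertex $z$. For every edge $e$ of $K_n-z$, choose a spanning tree whose only edge in $K_n-z$ is $e$. These trees and the corresponding rows $x_e$ form an identity submatrix of $S'$ of order $\binom{n-1}2$. Since $\norm{S'}=1$, the lower bound follows.
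\end{proof}

\subsection{Zonotopes}\label{sec:zono}

A \emph{zonotope} is a polytope of the form $Z=\{z+\sum_{k=1}^\ell t_kg^k\colon t\in[0,1]^\ell\}$. Its slack functions expand naturally in the $2\ell$ functions $t_k$ and $1-t_k$. We bound the coefficients by means of an Auerbach basis, a device familiar from sampling algorithms for $\ell_1$ regression (see \cite{DDHKM}).

\begin{theorem}\label{thm:zono}
Every slack matrix $S$ of a $d$-dimensional zonotope satisfies $\hsb(S)\le2d$.
\end{theorem}

\begin{proof}
For each vertex $x$ of $Z$, fix $t(x)\in[0,1]^\ell$ with $x=z+\sum_kt_k(x)g^k$. Let $s(x)=b-\langle c,x\rangle$ be a slack function, and put $y_k=\langle c,g^k\rangle$. Then $b=\langle c,z\rangle+\sum_k\max\{y_k,0\}$, so
\begin{equation}\label{eq:zonoslack}
 s(x)=\sum_{k\colon y_k>0}|y_k|\,(1-t_k(x))+\sum_{k\colon y_k<0}|y_k|\,t_k(x),
 \qquad\max_Zs=\|y\|_1 .
\end{equation}
As $c$ varies, $y$ ranges over a subspace $Y\subseteq\R^\ell$ of dimension $d$. Among all $y^1,\dots,y^d\in Y$ with $\|y^i\|_1\le1$, choose vectors that maximize the absolute value of the determinant with respect to a fixed basis of $Y$. By Cramer's rule, every $y\in Y$ with $\|y\|_1\le1$ is a linear combination of $y^1,\dots,y^d$ with coefficients in $[-1,1]$. Hence it satisfies $|y_k|\le w_k:=\sum_i|y^i_k|$ for all $k$. Note that $\sum_kw_k\le d$.

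Give both $t_k$ and $1-t_k$ the weight $w_k$. By \eqref{eq:zonoslack}, every slack function with maximum at most one is $w$-bounded, and Lemma~\ref{lem:bounded}(ii) applies.
\end{proof}

Now let $G=([n],E)$ be a graph with $m\ge1$ edges. Up to translation, its graphic zonotopes are
\[
 Z(a):=\sum_{ij\in E}a_{ij}\,[u^i,u^j],\qquad a\in\R^E_{>0}.
\]
They have dimension at most $n-1$. For $U\subseteq[n]$, the function $x(U)-a(E(U))$ is a slack function of $Z(a)$. If $h$ selects an end $h(e)$ of every edge $e$, then $x^h:=\sum_ea_eu^{h(e)}$ lies in $Z(a)$, and
\begin{equation}\label{eq:cut}
 x^h(U)-a(E(U))=\sum_{e\in\delta(U)\colon h(e)\in U}a_e ,
\end{equation}
where $\delta(U)$ is the set of edges with exactly one end in $U$. The canonical slack matrix has these entries, where $h$ ranges over the maps that select the later end of each edge in some ordering of $[n]$ \cite[Section~4.2]{Bru}. For $G=K_n$ and $a_{ij}=p_ip_j$, the zonotope is affinely isomorphic to the completion time polytope with processing times $p$.

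Theorem~\ref{thm:zono} is best possible. The 0/1 slack matrix of the $d$-cube has a fooling set of size $2d$ \cite{FKPT}, so it attains the bound. For completion time polytopes, take $p=(1,\varepsilon,\dots,\varepsilon)$ and divide each row of the canonical matrix by its largest entry. As $\varepsilon\to0$, the rows $\{j\}$ and $[n]\setminus\{j\}$, $j\ge2$, converge to $z_j$ and $1-z_j$, where $z_j\in\{0,1\}$ indicates whether $1$ precedes $j$. The limit thus contains the slack matrix of the $(n-1)$-cube. By lower semicontinuity of $\nu$, the hyperplane separation bound tends to $2(n-1)$.

We finally show that the extension complexity can be much larger. We use weights of widely separated magnitudes, in the spirit of Shitov's tropical lower bounds \cite{Shi}. If a product of two numbers in $[0,1]$ is close to one of these weights, then the smaller factor alone identifies the weight.

\begin{theorem}\label{thm:xc}
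For every graph $G$ with $m\ge1$ edges there is a vector $a\in\R^E_{>0}$ such that
\[
 \frac m{16}\le\xc(Z(a))\le2m .
\]
\end{theorem}

\begin{proof}
The upper bound holds because $Z(a)$ is an affine image of the $m$-cube. For the lower bound, choose a partition $[n]=V_1\cup V_2$ such that the set $F$ of edges between $V_1$ and $V_2$ has at least $m/2$ elements. Number the edges $e_1,\dots,e_m$ so that those in $F$ come first, and give $e_t$ the weight
\[
 a_t:=(3m)^{-3^t}.
\]
Then $a_{t+1}=a_t^3$ and $a_t<1/(8m^2)$. Consequently $\sum_{t'>t}a_{t'}\le a_t$, the total weight is at most one, and $\sqrt{2a_{t+1}}<a_t/(2m)$. The last inequality shows that the intervals
\[
 I_t:=\bigl[a_t/(2m),\ \sqrt{2a_t}\,\bigr],\qquad t=1,\dots,m,
\]
are pairwise disjoint.

We define a matrix $M$ whose rows and columns are indexed by the subsets of $[n]$. For $B\subseteq[n]$, let $U_B:=(B\cap V_1)\cup(V_2\setminus B)$. For $C\subseteq[n]$, let $h_C$ select the end in $V_1$ of every edge of $F$ that is disjoint from $C$, and the end in $V_2$ of every other edge of $F$. On $E\setminus F$, choose $h_C$ arbitrarily. Let $M(B,C)$ be the slack \eqref{eq:cut} for $U=U_B$ and $h=h_C$. Then $\norm M\le1$. Since $M$ is a submatrix of a slack matrix of $Z(a)$, Proposition~\ref{prop:yan} gives
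\[
 r:=\rkn(M)\le\xc(Z(a))\le2m .
\]

An edge $e\in F$ lies in $\delta(U_B)$ in exactly two cases. Either $e\subseteq B$, and its end in $U_B$ is the one in $V_1$; or $e\cap B=\emptyset$, and its end in $U_B$ is the one in $V_2$. Suppose that $C\subseteq B$. In the first case, $e$ contributes to $M(B,C)$ if and only if it is disjoint from $C$. In the second case, $e$ is disjoint from $C$ and does not contribute. So the contributing edges of $F$ are exactly those contained in $B\setminus C$.

Call $(B,C)$ a \emph{pair of type $t$} if $C\subseteq B$ and $B\setminus C=e_t\in F$. There are $|F|\,2^{n-2}$ such pairs over all types. The edges outside $F$ come after $e_t$, so a pair of type $t$ satisfies
\[
 a_t\le M(B,C)\le2a_t .
\]

Write $M=\sum_{k=1}^rp_kq_k^{\mathsf T}$ with nonnegative vectors $p_k,q_k$, scaled so that the largest entry of $p_k$ is one. As $\norm M\le1$, the entries of $q_k$ are at most one as well. For every pair $(B,C)$ of type $t$, choose an index $k$ with
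\[
 \frac{a_t}{2m}\le\frac{a_t}r\le p_k(B)\,q_k(C)\le2a_t .
\]
The smaller of the two factors is at least the product and at most its square root, so it lies in $I_t$. If $p_k(B)\in I_t$, charge the pair to position $B$ of $p_k$. Otherwise $q_k(C)\in I_t$, and we charge it to position $C$ of $q_k$.

No position is charged twice. Indeed, the value at that position determines $t$, because the intervals are disjoint, and $t$ together with either $B$ or $C$ determines the pair. There are $2r\cdot2^n$ positions. Hence $2r\cdot2^n\ge|F|\,2^{n-2}$, and $r\ge|F|/8\ge m/16$.
\end{proof}

For $G=K_n$, we obtain a zonotope with extension complexity $\Theta(n^2)$ on whose slack matrices the hyperplane separation bound never exceeds $2(n-1)$. It is combinatorially equivalent to the permutahedron \cite[Section~4.2]{Bru}, so by \cite{Goe} no combinatorial lower bound exceeds $O(n\log n)$ either.

\section{Concluding remarks}\label{sec:concl}

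Normalization strengthens the hyperplane separation bound for both families, from $\Theta(n\log n)$ to $\Theta(n^2)$ for $\Pst(K_n)$, and from a constant to almost $2(n-1)$ for suitable completion time polytopes. In both cases the bound stays within a constant factor of the dimension, whatever redundant rows and columns are added. Normalizing the columns of the canonical matrices before the rows, as also suggested in \cite{Bru}, costs at most another factor of two in our upper bounds, because the column maxima differ by a ratio of at most two. For $S_G$ they lie between $n/2-1$ and $n-2$. For $Z(a)$, the entries in rows $U$ and $[n]\setminus U$ sum to $a(\delta(U))$ in every column.

Unrestricted diagonal scalings can be exponentially stronger than row scalings and redundancy together. Let $S=(b_i-\langle c^i,x^j\rangle)_{i,j}$ be a slack matrix of a $d$-dimensional polytope, and let $Z$ be the sum of the segments $[0,(x^j,1)]$. This zonotope has dimension $d+1$, and each map $(x,t)\mapsto b_it-\langle c^i,x\rangle$ is one of its slack functions. Hence $S$ is a submatrix of a slack matrix of $Z$. Multiplying all other rows and columns by a sufficiently small positive number gives a matrix whose bound is at least $\hsb(S)$. For the canonical slack matrix of the perfect matching polytope of $K_n$, this is $2^{\Omega(n)}$ \cite{Rot}, whereas Theorem~\ref{thm:zono} gives $O(n^2)$ for every slack matrix of $Z$.

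For $\Pst(K_n)$, the best bound obtainable by scaling both rows and columns lies between $\Omega(n^2)$ and the $O(n^2\log n)$ that follows from \cite{PPa}. We do not know its order. We also leave open whether the term $n(n-2)$ in Theorem~\ref{thm:all} has the right order for sparse graphs. Finally, the weights in Theorem~\ref{thm:xc} have exponential encoding length, and the proof does not apply to weights of the form $p_ip_j$. Does a quadratic lower bound hold for weights of polynomial encoding length, or for completion time polytopes?

\end{document}
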